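# Completely perturbed low-rank matrix recovery beyond the worst-case perturbation level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained nuclear norm minimization when the measurements are noisy and the measurement operator is known only up to a perturbation. Huang, Wang, Zhang and Wang proved stable recovery of rank $r$ matrices when $(1+\delta_{2r})(1+\epsilon)^2<1+\sqrt2/2$, where $\epsilon$ is the relative size of the perturbation on matrices of rank $2r$. We show that an arbitrary further perturbation may be added, provided that its normalized Gaussian width is small. It suffices that it be small on matrices of rank one, so its size on rank $2r$ may be of order $\sqrt r$. Recovery then stays stable for every matrix whose leading singular vectors avoid a set of exponentially small measure. For a fixed isometry margin, the perturbation condition, the exponent of this measure and the growth of the Frobenius error constant are optimal up to constant factors. A short sequence of convex programs gives a Frobenius error constant independent of $r$.

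**Key words.** Low-rank matrix recovery; perturbed measurement operator; nuclear norm minimization; restricted isometry property; majorizing measures.

## 1 Introduction

Low-rank matrix recovery arises in quantum tomography, system identification and machine learning [2]. An unknown matrix $X\in\mathbb R^{n_1\times n_2}$, of low or approximately low rank, is observed through
$$\hat y=\mathcal A(X)+z,\qquad \mathcal A(X)=\big(\langle A^{(i)},X\rangle\big)_{i=1}^m,\tag{1.1}$$
where $z$ is noise. In the completely perturbed model the decoder knows only $\hat{\mathcal A}=\mathcal A+\mathcal E$, whose measurement matrices are $A^{(i)}+E^{(i)}$. It solves
$$\min_Z\|Z\|_*\quad\text{s.t.}\quad\|\hat{\mathcal A}(Z)-\hat y\|_2\le\eta,\tag{1.2}$$
where $\|\cdot\|_*$ is the nuclear norm and $\eta$ is the total noise level.

**Definition 1.1** ([2], [3]). The restricted isometry constant (RIC) $\delta_k$ of $\mathcal A$ is the least $\delta\ge0$ such that
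$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|_2^2\le(1+\delta)\|Z\|_F^2\quad\text{whenever }\operatorname{rank}Z\le k .$$

For $\mathcal E=0$, Cai and Zhang [4] obtained the sharp condition $\delta_{tr}<\sqrt{(t-1)/t}$ for $t\ge4/3$, which includes $\delta_{2r}<\sqrt2/2$. Zhang and Li [5] settled $t<4/3$, and the same thresholds were recently proved for the matrix LASSO [6]. The completely perturbed model goes back to Herman and Strohmer [7]. Huang, Wang, Zhang and Wang [1, Theorem 2.1] treated matrices under the condition
$$(1+\delta_{2r})\big(1+\epsilon_{\mathcal A}^{(2r)}\big)^2<1+\tfrac{\sqrt2}{2},\tag{1.3}$$
where $\epsilon^{(2r)}_{\mathcal A}$ bounds the size of $\mathcal E$ relative to $\mathcal A$ on matrices of rank $2r$. A Schatten-$p$ version appears in [8]. For sparse vectors and entrywise bounded perturbations, Rosenbaum and Tsybakov [9] gave error bounds involving the $\ell_1$ norm of the signal.

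The proofs in [1], [7], [8] transfer the isometry property from $\mathcal A$ to $\hat{\mathcal A}$. This approach has a simple limit. If $\delta_r<1$ and $P_0$ has $r$ nonzero singular values, all equal to one, then
$$\mathcal E(Z)=-\tfrac1r\langle P_0,Z\rangle\,\mathcal A(P_0)\tag{1.4}$$
has norm at most $\sqrt{2/r}$ on rank one matrices, and yet $\hat{\mathcal A}(P_0)=0$. Beyond this level, (1.2) cannot be stable for all matrices of rank $r$.

This paper shows that the failure is confined to very few matrices. First, we extend the theorem of [1] to perturbations whose size on rank one matrices is a constant independent of $r$. The perturbation is deterministic and may depend on $\mathcal A$. Secondly, we reduce the total noise level in the same way. Thirdly, we remove the dependence of the Frobenius error constant on $r$ by a proximal iteration. Finally, we give matching examples.

Measuring exceptional sets by the uniform distribution of singular vectors follows the random orthogonal model of Candès and Recht [10]; see [11] for random supports. Inexact dual certificates are due to Gross [12]. Our main tools are a certificate that is an odd Lipschitz function of the singular vectors, and a chaining argument for injectivity on the tangent space.

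Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2 Notations and the main results

Put $n=n_1\le n_2$ and assume $5\le r\le n/2$. The letters $c,C$, with or without subscripts, denote positive constants depending only on an upper bound for $n_2/n_1$. Those without subscripts may change from line to line. We write $\sigma_i(Z)$ for the decreasing singular values, $\|Z\|_{op}=\sigma_1(Z)$, $Z_{[r]}$ for a best rank $r$ approximation, and $Z_{[r]^c}=Z-Z_{[r]}$.

For a linear map $\mathcal F:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ and a standard Gaussian vector $g\in\mathbb R^m$, define
$$\|\mathcal F\|_{op}^{(k)}=\max_{\operatorname{rank}Z\le k,\ \|Z\|_F=1}\|\mathcal F(Z)\|_2,\qquad w(\mathcal F)=\frac{\mathbb E\|\mathcal F^*(g)\|_{op}}{\sqrt n}.$$
Let $\mathbb B$ be the unit ball of the nuclear norm. Then $\mathcal F(\mathbb B)$ has radius $\|\mathcal F\|^{(1)}_{op}$ and Gaussian width $\sqrt n\,w(\mathcal F)$. Taking $1/4$-nets of the two unit spheres, of sizes at most $9^{n_1}$ and $9^{n_2}$, gives
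$$w(\mathcal F)\le2\sqrt{2(1+n_2/n_1)\log9}\;\|\mathcal F\|_{op}^{(1)}.\tag{2.1}$$

A *frame* is a pair $(U,V)\in\mathbb R^{n_1\times r}\times\mathbb R^{n_2\times r}$ of matrices with orthonormal columns. We give the set of frames its uniform probability $\mathbb P$. A *leading frame* of $X$ consists of the first $r$ left and right singular vectors in some singular value decomposition of $X$.

**Theorem 2.1.** *There is a constant $c_0\in(0,1)$ with the following property. Suppose that $\mathcal E=\mathcal E_0+\mathcal F$, where $\|\mathcal E_0\|_{op}^{(2r)}\le\epsilon_0\|\mathcal A\|_{op}^{(2r)}$ and*
$$\Delta:=1+\tfrac{\sqrt2}2-(1+\delta_{2r})(1+\epsilon_0)^2>0,\qquad w(\mathcal F)\le c_0\Delta^3 .\tag{2.2}$$
*Put $\epsilon_1=\|\mathcal F\|^{(1)}_{op}$. There is a set $\Omega$ of frames, empty if $\epsilon_1\sqrt r\le\Delta/8$ and otherwise satisfying*
$$\mathbb P(\Omega)\le C\exp\big(-c\Delta^6n/\epsilon_1^2\big),\tag{2.3}$$
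*such that the following holds. If $X$ has a leading frame outside $\Omega$ and $\eta\ge\|\hat{\mathcal A}(X)-\hat y\|_2$, then every solution $X^*$ of (1.2) satisfies*
$$\|X^*-X\|_*\le\frac C\Delta\Big(\sqrt r\,\eta+\|X_{[r]^c}\|_*\Big),\tag{2.4}$$
$$\|X^*-X\|_F\le\frac{C(1+\epsilon_1\sqrt r)}\Delta\Big(\eta+\frac{\|X_{[r]^c}\|_*}{\sqrt r}\Big).\tag{2.5}$$

**Remark 2.2.** For $\mathcal F=0$, condition (2.2) is (1.3) and $\Omega$ is empty. The total noise of [1] makes $X$ feasible [1, Lemma 3.4]. Hence (2.5) contains Theorem 2.1 of [1], up to an absolute factor in the constants. The proof of this case uses no restriction on $r$ or $n_2/n_1$.

For $\mathcal E_0=0$, it suffices by (2.1) that
$$\delta_{2r}<\tfrac{\sqrt2}2,\qquad\|\mathcal E\|_{op}^{(1)}\le c\big(\tfrac{\sqrt2}2-\delta_{2r}\big)^3,$$
and then $\mathbb P(\Omega)\le Ce^{-cn}$. Condition (1.3) forces $\epsilon_{\mathcal A}^{(2r)}<0.31$, whereas here $\epsilon_{\mathcal A}^{(2r)}$ may be of order $\sqrt r$. For example, $\mathcal E(Z)=\operatorname{tr}(Z)\,b$ on square matrices has $\|\mathcal E\|_{op}^{(2r)}=\sqrt{2r}\,\|\mathcal E\|_{op}^{(1)}$.

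The total noise of [1] is at least $\|\mathcal E\|_{op}^{(r)}\|X_{[r]}\|_F$. For most orientations of $X$, the width $w(\mathcal E)$ can replace $\|\mathcal E\|_{op}^{(r)}$ there too.

**Corollary 2.3.** *Let $\Delta=\sqrt2/2-\delta_{2r}>0$, $0<w(\mathcal E)\le\epsilon\le c_0\Delta^3$ and $\epsilon_1=\|\mathcal E\|_{op}^{(1)}$. Fix any matrix $X_0$, and let $X=O_1X_0O_2^\top$ with independent uniform $O_i\in SO(n_i)$. With probability at least $1-C\exp(-cn\epsilon^2/\epsilon_1^2)$, the bounds (2.4) and (2.5) hold for all $z$ and all*
$$\eta\ge\|z\|_2+2\epsilon\|X\|_F .$$

**Remark 2.4.** Suppose that the measurement matrices are perturbed arbitrarily, subject to $\sum_i\|E^{(i)}\|_{op}^2\le s^2n$. For normalized Gaussian measurements $\sum_i\|A^{(i)}\|_{op}^2$ is of order $n$, so $s$ is a relative error. We have $\epsilon_1\le s\sqrt n$, and the bound for matrix Gaussian series [13, Theorem 4.1.1] gives $w(\mathcal E)\le s\sqrt{2\log(n_1+n_2)}$. Thus Corollary 2.3 tolerates $s$ of order $1/\sqrt{\log n}$, with failure probability $Cn^{-c}$. Stability for all matrices can already fail at $s=\sqrt{2/(nr)}$, by (1.4).

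The factor $1+\epsilon_1\sqrt r$ in (2.5) can be avoided by proximal point steps [14].

**Theorem 2.5.** *In the setting of Corollary 2.3, let $R\ge\sqrt r\|X_0\|_{op}$. For a suitable constant $C_1\ge1$ put*
$$K=C_1/\Delta,\quad\mu=(44K)^{-2},\quad L=\lceil\log_2(1/\epsilon)\rceil,\quad R_l=R\max\big\{2^{-l},\,2\epsilon\sqrt{L/\mu}\big\}.$$
*Starting from $Z_0=0$, define*
$$Z_{l+1}=\arg\min_Z\ \frac{K\mu R_l}{\sqrt r}\|Z\|_*+\frac12\|\hat{\mathcal A}(Z)-\hat y\|_2^2+\frac\mu2\|Z-Z_l\|_F^2 .\tag{2.6}$$
*With probability at least $1-CL\exp(-cn\epsilon^2/\epsilon_1^2)$, for all $z$,*
$$\|Z_L-X\|_F\le\frac{C\sqrt L}\Delta\Big(\|z\|_2+\epsilon R+\|X_{[r]^c}\|_F+\frac{\|X_{[r]^c}\|_*}{\sqrt r}\Big).\tag{2.7}$$

For a well-conditioned $X$ of rank $r$, one may take $R$ of order $\|X\|_F$. With $z=0$ and $\Delta$ fixed, the relative error is then $O(\epsilon\sqrt{\log(1/\epsilon)})$, whatever the rank.

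The last result shows that Theorem 2.1 is sharp in three respects.

**Theorem 2.6.** *Let $n_1=n_2=n$, and let $\mathcal A$ be the identity map, so that $\delta_{2r}=0$. Write $\epsilon_1=\|\mathcal E\|^{(1)}_{op}$.*

*(a) There is $\mathcal E$ with $w(\mathcal E)\le1$ for which (2.4) fails at almost every frame.*

*(b) For each integer $1\le j\le r$ there is $\mathcal E$ with $\epsilon_1=j^{-1/2}$ and $w(\mathcal E)\le n^{-1/2}$ for which (2.4) fails on a set of frames of measure at least $\exp(-7n/\epsilon_1^2)$.*

*(c) For each integer $1\le j\le r/5$ there is $\mathcal E$ with $\frac12j^{-1/2}\le\epsilon_1\le j^{-1/2}$ and $w(\mathcal E)\le n^{-1/2}$ with the following property. For every $X$ of rank $r$ and every $0<\eta\le\sqrt r\sigma_r(X)$, some $\hat y$ with $\|\hat{\mathcal A}(X)-\hat y\|_2=\eta$ forces $\|X^*-X\|_F\ge\epsilon_1\sqrt r\,\eta/50$.*

## 3 The proof of main results

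Put $\mathcal B=\mathcal A+\mathcal E_0$, so that $\hat{\mathcal A}=\mathcal B+\mathcal F$. For $\operatorname{rank}Z\le2r$,
$$\big|\|\mathcal B(Z)\|_2^2-\|\mathcal A(Z)\|_2^2\big|\le(2\epsilon_0+\epsilon_0^2)(1+\delta_{2r})\|Z\|_F^2 .$$
Hence the RIC of $\mathcal B$ of order $2r$ is at most $\delta:=\sqrt2/2-\Delta$.

Given a frame, write
$$P=UV^\top,\quad Z_\perp=(I-UU^\top)Z(I-VV^\top),\quad Z_T=Z-Z_\perp,\quad f(Z)=\langle P,Z\rangle+\|Z_\perp\|_* .$$
The tangent space $T=\{Z:Z_\perp=0\}$ consists of matrices of rank at most $2r$. The function $f$ is the directional derivative of the nuclear norm at any rank $r$ matrix with this leading frame [15]. In particular $f(Z)\le\|Z\|_*$, and $f$ is 1-Lipschitz for the nuclear norm. If $(U,V)$ is a leading frame of $X$, then
$$\|X+H\|_*\ge f(X+H)\ge\|X\|_*+f(H)-2\|X_{[r]^c}\|_* .\tag{3.1}$$
Mirsky's inequality $\sum_i|\sigma_i(Z)-\sigma_i(Z')|\le\|Z-Z'\|_*$ [16] gives, for $M>0$,
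$$\|MP+H\|_*-Mr\ge\|H_{[r]^c}\|_*-\|H_{[r]}\|_* .\tag{3.2}$$
Letting $M\to\infty$ shows that $f(H)$ has the same lower bound.

The distance between frames is $\|U-U'\|_F+\|V-V'\|_F$. We call a function of the frame *odd* if it changes sign under $U\mapsto-U$. Odd functions have mean zero.

We use two known probabilistic results.

**Lemma 3.1** ([17, Theorem 5.2.7]). *If $\phi$ is 1-Lipschitz on $SO(d)$ for the Frobenius norm, then $\mathbb P(|\phi-\mathbb E\phi|>u)\le2e^{-cdu^2}$ under the uniform distribution.*

By taking columns, this also holds for uniform orthonormal $q$-tuples in $\mathbb R^d$ with $q<d$. By conditioning, it holds on a product of two such spaces, with $d$ the smaller dimension.

**Lemma 3.2** (Talagrand [18]; see [17, Theorems 8.5.5 and 8.6.1]). *Let $\mathcal K\subset\mathbb R^m$ be compact and contain $0$. Put $\omega=\mathbb E\max_{y\in\mathcal K}\langle g,y\rangle$ and $\varrho=\max_{y\in\mathcal K}\|y\|_2$.*

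*(a) There are sets $\mathcal K_s\subset\mathcal K$ with $|\mathcal K_s|\le2^{2^s}$ such that $\sum_{s\ge0}2^{s/2}\operatorname{dist}(y,\mathcal K_s)\le C\omega$ for every $y\in\mathcal K$.*

*(b) Suppose that a continuous process $(\Phi_y)_{y\in\mathcal K}$ has $\Phi_0=0$ and $\mathbb P(|\Phi_y-\Phi_{y'}|>u\|y-y'\|_2)\le2e^{-u^2}$ for all $y,y'$ and $u>0$. Then, for each $u>0$, $\sup_y|\Phi_y|\le C(\omega+u\varrho)$ with probability at least $1-2e^{-u^2}$.*

Next we collect consequences of the isometry property. Inequalities of type (3.3) are known [20], [6]. The proof below combines [4] with the argument of [19, Theorem 6.13].

**Lemma 3.3.** *For every matrix $Z$,*
$$\|Z_{[r]}\|_F\le(1-\Delta)\|Z_{[r]^c}\|_*/\sqrt r+2\|\mathcal B(Z)\|_2,\tag{3.3}$$
$$\|Z\|_F\le2\|\mathcal B(Z)\|_2+2\|Z\|_*/\sqrt r.\tag{3.4}$$
*If $\operatorname{rank}Z\le2.4r$, then*
$$\|Z\|_F\le10\|\mathcal B(Z)\|_2.\tag{3.5}$$

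**Proof of Lemma 3.3.** Put $b=\|Z_{[r]^c}\|_*$. Inequality (3.3) is clear if $b=0$. Otherwise, let $q<r$ be the number of indices $i>r$ with $\sigma_i(Z)>b/r$, and put $Z'=Z_{[r+q]}$. The remaining singular values are at most $b/r$ and have sum at most $(r-q)b/r$.

By [4, Lemma 1.1], a vector with $\ell_\infty$ norm at most $\alpha$ and $\ell_1$ norm at most $k\alpha$ is a convex combination of $k$-sparse vectors within its support, each with $\ell_\infty$ norm at most $\alpha$. So $Z-Z'$ is a convex combination of matrices $N$ orthogonal to $Z'$, with $\operatorname{rank}N\le r-q$ and $\|N\|_F\le b/\sqrt r$.

For $N\neq0$, the Gram matrix of $\mathcal B(Z')/\|Z'\|_F$ and $\mathcal B(N)/\|N\|_F$ is within $\delta$ of the identity in spectral norm. Its first column therefore makes an angle at most $\arcsin\delta$ with $(1,0)$. The tangent of this angle is at most $\sqrt2\delta\le1-\Delta$, that is,
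$$|\langle\mathcal B(Z'),\mathcal B(N)\rangle|\le(1-\Delta)\|\mathcal B(Z')\|_2^2\,\|N\|_F/\|Z'\|_F .$$
Averaging over $N$ gives
$$\|\mathcal B(Z')\|_2^2\le\|\mathcal B(Z')\|_2\|\mathcal B(Z)\|_2+(1-\Delta)\|\mathcal B(Z')\|_2^2\frac b{\sqrt r\|Z'\|_F}.$$
Multiply by $\|Z'\|_F/\|\mathcal B(Z')\|_2^2$ and use $(1-\delta)^{-1/2}<2$ to get (3.3). Since $\|Z_{[r]^c}\|_F\le\|Z\|_*/\sqrt r$, (3.4) follows.

For (3.5), put $k=2r$. We may assume that $Z$ has rank $p$ with $k<p\le1.2k$. Let $Z_1,\dots,Z_p$ be the terms of its singular value decomposition, and put
$$Q(N,N')=(1+\delta)\langle N,N'\rangle-\langle\mathcal B(N),\mathcal B(N')\rangle .$$
Then $0\le Q(N,N)\le2\delta\|N\|_F^2$ for $\operatorname{rank}N\le k$. Let $a$ and $a'$ be the averages of the diagonal and off-diagonal values $Q(Z_i,Z_j)$. Taking $N=Z_i-Z_j$ shows that $a\ge a'$. Averaging over all sums of $k$ distinct terms gives $k^2a'+k(a-a')\le2\delta(k/p)\|Z\|_F^2$. Hence
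$$Q(Z,Z)=p^2a'+p(a-a')\le(p/k)^2\big(k^2a'+k(a-a')\big)\le2.4\,\delta\|Z\|_F^2 .$$
So $\|\mathcal B(Z)\|_2^2\ge(1-1.4\delta)\|Z\|_F^2\ge\|Z\|_F^2/100$. □

The following lemma says that odd Lipschitz functions of the frame are rarely aligned with the perturbation.

**Lemma 3.4.** *Let $\nu$ and $G$ be odd $\ell$-Lipschitz functions of the frame, with values in $\mathbb R^m$ and $(\mathbb R^{n_1\times n_2},\|\cdot\|_F)$. Let $\epsilon\ge w(\mathcal F)>0$. With probability at least $1-2\exp(-n\epsilon^2/\epsilon_1^2)$, every $H$ satisfies*
$$|\langle\nu,\mathcal F(H)\rangle+\langle G,H\rangle|\le C\ell\epsilon\|H\|_*+\|G\|_F\Big(\frac{12\|H\|_*}{\sqrt r}+6\|\hat{\mathcal A}(H)\|_2\Big).$$

**Proof of Lemma 3.4.** We first build a Lipschitz decoder for $\mathcal B$ by extension from a net, as in [21]. Let $\mathcal N\ni0$ be a maximal subset of $\mathbb B$ whose images under $\mathcal B$ are pairwise at least $r^{-1/2}$ apart. By (3.4), the map $\mathcal B(Z)\mapsto Z$, $Z\in\mathcal N$, is 6-Lipschitz. Kirszbraun's theorem extends it to a 6-Lipschitz map $S:\mathbb R^m\to\mathbb R^{n_1\times n_2}$ with $S(0)=0$.

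For $H\in\mathbb B$, choose $Z\in\mathcal N$ with $\|\mathcal B(H-Z)\|_2\le r^{-1/2}$. Both $H$ and $S(\mathcal B(H))$ are within $6/\sqrt r$ of $Z$. Since $\mathcal B(H)+\mathcal F(H)=\hat{\mathcal A}(H)$, we obtain
$$\|H-S(-\mathcal F(H))\|_F\le12/\sqrt r+6\|\hat{\mathcal A}(H)\|_2 .\tag{3.6}$$

For $y\in\mathcal F(\mathbb B)$, put $\Phi_y=\langle\nu,y\rangle+\langle G,S(-y)\rangle$. The difference $\Phi_y-\Phi_{y'}$ is an odd $7\ell\|y-y'\|_2$-Lipschitz function of the frame. By Lemma 3.1, we may apply Lemma 3.2(b) to $c\sqrt n\,\Phi/\ell$. With $u=\sqrt n\epsilon/\epsilon_1$ it gives $\sup_y|\Phi_y|\le C\ell\epsilon$ with the stated probability.

Taking $y=\mathcal F(H)$ and using (3.6) proves the claim for $\|H\|_*=1$. The general case follows by scaling. □

We now construct an inexact dual certificate to which Lemma 3.4 applies.

**Lemma 3.5.** *Let $0<\beta\le1$. There are odd functions $\nu$ and $W$ of the frame such that, with*
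$$Y=P+(1-\Delta)W_\perp,\qquad G=\mathcal B^*(\nu)-Y,$$
*we have $\|W\|_{op}\le1$, $\|\nu\|_2\le2\sqrt r$ and $\|G\|_F\le3\beta\sqrt r$. Moreover, $\nu$ and $G$ are $C\beta^{-2}$-Lipschitz.*

**Proof of Lemma 3.5.** Put $M=\beta^{-2}$, and define the Euclidean norm $\|\Lambda\|_\beta^2=\|\mathcal B(\Lambda)\|_2^2+\beta^2\|\Lambda\|_F^2$. Let
$$\Psi(\Lambda)=(1-\Delta)\big(\|MP+\Lambda\|_*-Mr\big)+\Delta\langle P,\Lambda\rangle .$$
By (3.2), the bound $|\langle P,\Lambda\rangle|\le\|\Lambda_{[r]}\|_*$ and (3.3),
$$\Psi(\Lambda)\ge(1-\Delta)\|\Lambda_{[r]^c}\|_*-\|\Lambda_{[r]}\|_*\ge-2\sqrt r\|\mathcal B(\Lambda)\|_2 .$$
Let $\Lambda$ be the unique minimizer of $\frac12\|\Lambda\|_\beta^2+\Psi(\Lambda)$, and set $\nu=-\mathcal B(\Lambda)$. The optimality condition is
$$\mathcal B^*(\nu)=\beta^2\Lambda+(1-\Delta)W+\Delta P,\tag{3.7}$$
where $W$ is a subgradient of the nuclear norm at $MP+\Lambda$. This equation determines $W$. By uniqueness, $\Lambda$, $\nu$, $W$ and $G$ are odd.

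Pair (3.7) with $\Lambda$ and use $\langle W,MP+\Lambda\rangle=\|MP+\Lambda\|_*$. This gives
$$\|\nu\|_2^2+\beta^2\|\Lambda\|_F^2+(1-\Delta)M\big(r-\langle W,P\rangle\big)=-\Psi(\Lambda)\le2\sqrt r\|\nu\|_2 .$$
All three terms on the left are nonnegative. Hence $\|\nu\|_2\le2\sqrt r$, and each of the other two terms is at most $r$. Since $\|W\|_{op}\le1$,
$$\|W_T-P\|_F^2\le\|U^\top W-V^\top\|_F^2+\|WV-U\|_F^2\le4\big(r-\langle W,P\rangle\big).$$
By (3.7), $G=\beta^2\Lambda+(1-\Delta)(W_T-P)$. Thus $\|G\|_F\le3\beta\sqrt r$.

Now take two frames at distance $h$. Mark the objects of the second by primes, and denote differences by $d$. Then $\|dP\|_F\le h$, and $\|dP\|_\beta\le2h$ because $dP$ has rank at most $2r$.

Put $D=M\,dP+d\Lambda$. Monotonicity of the subdifferential gives $\langle dW,D\rangle\ge0$. So (3.7) implies
$$\langle d\Lambda,D\rangle_\beta\le-\Delta\langle dP,D\rangle\le h\|D\|_\beta/\beta .$$
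It follows that $\|D\|_\beta\le3Mh$ and $\|d\Lambda\|_\beta\le5Mh$. In particular, $\|d\nu\|_2$ and $\beta^2\|d\Lambda\|_F$ are at most $5Mh$.

Matrices in $T$ have rank at most $2r$, so $\|(\mathcal B^*(d\nu))_T\|_F\le\sqrt2\|d\nu\|_2$. Equation (3.7) then gives $(1-\Delta)\|(dW)_T\|_F\le CMh$. Finally, $\|W'\|_{op}\le1$ implies
$$\|W'_T-W'_{T'}\|_F\le\|d(UU^\top)\|_F+\|d(VV^\top)\|_F\le2h .$$
Together these bounds give $\|dG\|_F\le CMh$. □

It remains to control $\hat{\mathcal A}$ on the tangent space. Elements of two tangent spaces can differ by a matrix of rank $4r$, which (3.5) does not cover. We therefore vary only part of the frame at a time.

Split $\{1,\dots,r\}$ into at most nine blocks, each of size at most $r/5$. This is possible because $r\le9\lfloor r/5\rfloor$. For blocks $I,J$, let $\Pi_1$ be the projection onto the orthogonal complement of the columns of $U$ outside $I$. Define $\Pi_2$ likewise from $V$ and $J$, and put $Z^{IJ}=\Pi_1Z\Pi_2$.

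Decompose $\mathbb R^{n_1}$ into the spans of the blocks of $U$ and their orthogonal complement, and do the same for $V$. This writes each $Z\in T$ as a sum of at most $99$ pieces, each a compression of some $Z^{IJ}$. Thus
$$\|Z\|_*\le99\max_{I,J}\|Z^{IJ}\|_*\qquad(Z\in T).\tag{3.8}$$

**Lemma 3.6.** *Fix $y_0\in\mathbb R^m$ and an integer $1\le j\le2r$. With probability at least $1-Ce^{-c_1nj}$,*
$$\sqrt j\,\sigma_j(Z^{IJ})\le170\|\mathcal B(Z)-y_0\|_2\quad\text{for all }Z\in T\text{ and all blocks }I,J.$$

**Proof of Lemma 3.6.** It suffices to treat one pair $I,J$. Condition on the columns of $U$ outside $I$ and those of $V$ outside $J$. The remaining columns $U_I$ and $V_J$ are independent and uniform in the ranges of $\Pi_1$ and $\Pi_2$.

Put $q=|I|+|J|\le0.4r$. The closed set $\mathcal M=\{Z:\operatorname{rank}Z^{IJ}\le q\}$ is now fixed, and it contains $T$. The difference of two of its elements has rank at most $(2r-q)+2q\le2.4r$. By (3.5), $\|\mathcal B(Z)-y_0\|_2$ has a minimizer $\bar Z$ over $\mathcal M$, and
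$$\|Z-\bar Z\|_F\le20\|\mathcal B(Z)-y_0\|_2\qquad(Z\in T).\tag{3.9}$$

Put $N=\bar Z^{IJ}$ and $i=\lceil j/2\rceil$. We claim that, with probability at least $1-4e^{-cnj}$,
$$\|N_\perp\|_F\ge\sqrt{i/24}\;\sigma_i(N).\tag{3.10}$$
Assume $\sigma_i(N)>0$, and let the columns of $Q$ be the first $i$ left singular vectors of $N$. They lie in the range of $\Pi_1$, whose dimension is at least $\max\{n/2,6|I|\}$. The function $\|U_I^\top Q\|_F$ is 1-Lipschitz in $U_I$ and has mean at most $\sqrt{i/6}$. By Lemma 3.1, with probability at least $1-2e^{-cni}$,
$$\|(I-UU^\top)Q\|_F^2=i-\|U_I^\top Q\|_F^2\ge i/2 .$$
The $i$ singular values of $(I-UU^\top)Q$ are at most one, so at least $i'=\lceil i/3\rceil$ of them are at least $1/2$. Since $NN^\top\succeq\sigma_i(N)^2QQ^\top$, we get $\sigma_{i'}((I-UU^\top)N)\ge\sigma_i(N)/2$.

Now condition also on $U_I$. Apply the same concentration bound to $V_J$ and the first $i'$ right singular vectors of $(I-UU^\top)N$. It gives $\|N_\perp\|_F\ge\frac12\sigma_i(N)\sqrt{i'/2}$, which proves (3.10).

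For $Z\in T$ we have $N_\perp=(\bar Z-Z)_\perp$. Weyl's inequality and (3.10) yield
$$\sigma_j(Z^{IJ})\le\sigma_i(N)+\frac{\|Z-\bar Z\|_F}{\sqrt{j-i+1}}\le(\sqrt{24}+1)\sqrt{2/j}\;\|Z-\bar Z\|_F .$$
The lemma follows from (3.9). □

**Lemma 3.7.** *There is a constant $\gamma\in(0,1)$, depending only on the bound for $n_2/n_1$, with the following property. If $w(\mathcal F)\le\gamma$, then with probability at least $1-C\exp(-cn\min\{r,\epsilon_1^{-2}\})$,*
$$\gamma\|H\|_*\le\|H_\perp\|_*+\sqrt r\|\hat{\mathcal A}(H)\|_2\quad\text{for all }H.\tag{3.11}$$

**Proof of Lemma 3.7.** We fix $\gamma$ at the end; until then no constant depends on it. By (2.1), the set $\mathcal K=\mathcal F(\mathbb B)+\gamma\mathcal B(\mathbb B)$ has Gaussian width at most $C\gamma\sqrt n$. Put
$$j_0=1+\big\lfloor\gamma^2\min\{r,\epsilon_1^{-2}\}\big\rfloor .$$
We may assume $c_1nj_0\ge2$, since otherwise the probability bound is trivial for large $C$.

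Let $j$ range over the numbers $j_0,2j_0,4j_0,\dots$ not exceeding $2r$. Let $s(j)$ be the largest integer with $2^{s(j)}\le c_1nj/2$. These integers are distinct, so the sets of Lemma 3.2(a) satisfy
$$\sum_j\sqrt j\,\operatorname{dist}(y,\mathcal K_{s(j)})\le C\gamma\qquad(y\in\mathcal K).\tag{3.12}$$
Apply Lemma 3.6 to every such $j$ and every $y_0\in\mathcal K_{s(j)}$. The total failure probability is at most $C\sum_je^{-c_1nj/2}\le Ce^{-c_1nj_0/2}$.

Suppose that all these events hold and that (3.11) fails for some $H$ with $\|H\|_*=1$. Then $y=-\mathcal F(H)-\mathcal B(H_\perp)$ belongs to $\mathcal K$, and $Z=H_T$ satisfies
$$\|\mathcal B(Z)-y\|_2=\|\hat{\mathcal A}(H)\|_2\le\gamma/\sqrt r .$$
Group the singular values dyadically and use (3.12). This gives
$$\sum_{i\ge j_0}\sigma_i(Z^{IJ})\le\sum_jj\,\sigma_j(Z^{IJ})\le170\sum_j\sqrt j\Big(\frac\gamma{\sqrt r}+\operatorname{dist}(y,\mathcal K_{s(j)})\Big)\le C\gamma .$$
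By (3.4), $\|H\|_F\le2\epsilon_1+4/\sqrt r$. Hence
$$\sum_{i<j_0}\sigma_i(Z^{IJ})\le\sqrt{j_0-1}\,\|H\|_F\le6\gamma .$$
Now (3.8) gives $1\le\|Z\|_*+\|H_\perp\|_*\le C\gamma$. This is a contradiction once $\gamma$ is small enough. □

We can now prove the results of Section 2.

**Proof of Theorem 2.1.** We show that, outside a set $\Omega$ as in the statement,
$$\|H\|_*\le\frac C\Delta\Big(f(H)+21\sqrt r\|\hat{\mathcal A}(H)\|_2\Big)\quad\text{for all }H.\tag{3.13}$$

Suppose first that $\epsilon_1\sqrt r\le\Delta/8$. Rearranging (3.3), with $\|H_{[r]}\|_*\le\sqrt r\|H_{[r]}\|_F$, gives
$$\Delta\|H\|_*\le(2-\Delta)\big(\|H_{[r]^c}\|_*-\|H_{[r]}\|_*\big)+4\sqrt r\|\mathcal B(H)\|_2 .$$
The difference of nuclear norms is at most $f(H)$. The last term is at most $4\sqrt r\|\hat{\mathcal A}(H)\|_2+\frac\Delta2\|H\|_*$. So (3.13) holds for every frame.

Suppose next that $\epsilon_1\sqrt r>\Delta/8$. Take $\beta=\gamma\Delta/74$ in Lemma 3.5. Then
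$$f(H)-\Delta\|H_\perp\|_*\ge\langle Y,H\rangle=\langle\nu,\hat{\mathcal A}(H)\rangle-\langle\nu,\mathcal F(H)\rangle-\langle G,H\rangle .$$
Apply Lemma 3.4 with $\ell=C\beta^{-2}$ and $\epsilon=c_0\Delta^3$. Choose the constant $c_0\le\gamma$ so small that the coefficient $C\ell\epsilon$ there is at most $\beta$. Outside a set of measure $2\exp(-c_0^2\Delta^6n/\epsilon_1^2)$, we obtain
$$\Delta\|H_\perp\|_*\le f(H)+20\sqrt r\|\hat{\mathcal A}(H)\|_2+37\beta\|H\|_* .$$
Combining this with (3.11) gives
$$\tfrac12\gamma\Delta\|H\|_*\le f(H)+21\sqrt r\|\hat{\mathcal A}(H)\|_2 ,$$
which is (3.13). In the present case $\min\{r,\epsilon_1^{-2}\}\ge\Delta^2/(64\epsilon_1^2)$, so the union of the two exceptional sets satisfies (2.3).

Finally, let $H=X^*-X$. Since $X$ is feasible, $\|\hat{\mathcal A}(H)\|_2\le2\eta$ and $\|X^*\|_*\le\|X\|_*$. By (3.1), $f(H)\le2\|X_{[r]^c}\|_*$, and (3.13) gives (2.4). By (3.4),
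$$\|H\|_F\le4\eta+2(\epsilon_1+r^{-1/2})\|H\|_* ,$$
which gives (2.5). □

**Proof of Corollary 2.3.** Take $\mathcal E_0=0$. Rotating a fixed leading frame of $X_0$ gives a uniformly distributed leading frame of $X$. Since $\epsilon\le\Delta^3$, it remains only to show that $X$ is feasible.

Put $a^2=\sum_i\|E^{(i)}\|_F^2$. Diagonalizing $\mathcal E^*$ and applying Jensen's inequality to the absolute values of the Gaussian coordinates gives
$$\sqrt{2/\pi}\;a\le\mathbb E\|\mathcal E^*(g)\|_F\le n\,w(\mathcal E).$$
By rotation invariance,
$$\mathbb E\|\mathcal E(X)\|_2^2=\frac{a^2\|X_0\|_F^2}{n_1n_2}\le\frac\pi2\epsilon^2\|X_0\|_F^2 .$$
The inequality $\|NN'\|_*\le\|N\|_F\|N'\|_F$ shows that $\|\mathcal E(X)\|_2$ is $\epsilon_1\|X_0\|_F$-Lipschitz in $(O_1,O_2)$. Lemma 3.1 therefore gives
$$\mathbb P\big(\|\mathcal E(X)\|_2>2\epsilon\|X\|_F\big)\le2\exp(-cn\epsilon^2/\epsilon_1^2).\tag{3.14}$$
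Since $\hat{\mathcal A}(X)-\hat y=\mathcal E(X)-z$, the corollary follows. □

**Proof of Theorem 2.5.** Regard $Z_l=Z_l(\hat y)$ as a function of the data. It satisfies $Z_l(-\hat y)=-Z_l(\hat y)$. For two data vectors, the optimality conditions of (2.6) and monotonicity give
$$\|\hat{\mathcal A}(dZ_{l+1})\|_2^2+\mu\|dZ_{l+1}\|_F^2\le\langle d\hat y,\hat{\mathcal A}(dZ_{l+1})\rangle+\mu\langle dZ_l,dZ_{l+1}\rangle .$$
Hence $\|dZ_{l+1}\|_F^2\le\|dZ_l\|_F^2+\|d\hat y\|_2^2/(2\mu)$. Thus $Z_l$ is $\sqrt{L/\mu}$-Lipschitz for $l\le L$.

Write $X'=X_{[r]}=U\Sigma V^\top$, with $\Sigma$ fixed, and put $H_l=Z_l(\mathcal A(X'))-X'$. This is an odd function of the frame with Lipschitz constant at most $3R\sqrt{L/(\mu r)}$. Apply Lemma 3.4 with $\nu=0$ and $G=H_l$ for each $l<L$. Apply also (3.13), and (3.14) for $X'$. All these hold together with the stated probability.

On this event $\|\mathcal E(X')\|_2\le2\epsilon R$. Moreover, $\epsilon R\sqrt{L/\mu}\le R_l$, so whenever $\|H_l\|_F\le R_l$,
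$$\langle H_l,H\rangle\le CR_l\Big(\frac{\|H\|_*}{\sqrt r}+\|\hat{\mathcal A}(H)\|_2\Big)\le KR_l\Big(\frac{f(H)}{\sqrt r}+22\|\hat{\mathcal A}(H)\|_2\Big)\tag{3.15}$$
for all $H$. The constant $C$ here does not depend on $\mu$, and the last inequality fixes $C_1$.

We prove $\|H_l\|_F\le R_l$ by induction. It holds for $l=0$. For the step, put $H=H_{l+1}$. By (3.1), any subgradient $W$ of the nuclear norm at $X'+H$ satisfies $\langle W,H\rangle\ge\|X'+H\|_*-\|X'\|_*\ge f(H)$. Pairing the optimality condition of (2.6) with $H$ therefore gives
$$\frac{K\mu R_l}{\sqrt r}f(H)+\|\hat{\mathcal A}(H)\|_2^2+\mu\|H\|_F^2\le2\epsilon R\|\hat{\mathcal A}(H)\|_2+\mu\langle H_l,H\rangle .$$
After inserting (3.15), the terms in $f(H)$ cancel. Completing the square in $\|\hat{\mathcal A}(H)\|_2$ yields
$$\|H\|_F\le\frac{\epsilon R}{\sqrt\mu}+11K\sqrt\mu\,R_l\le\frac{R_{l+1}}2+\frac{R_l}4\le R_{l+1}.$$

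Since $R_L=2\epsilon R\sqrt{L/\mu}$, the Lipschitz bound now gives
$$\|Z_L(\hat y)-X\|_F\le\sqrt{L/\mu}\,\big(2\epsilon R+\|z\|_2+\|\mathcal A(X_{[r]^c})\|_2\big)+\|X_{[r]^c}\|_F .$$
Splitting singular values into consecutive groups of $r$ shows that $\|\mathcal A(N)\|_2\le\sqrt2(\|N\|_F+\|N\|_*/\sqrt r)$ for every $N$; see [1, Lemma 3.2]. This proves (2.7). □

**Proof of Theorem 2.6.** (a) Let $\mathcal E(Z)=-e_1e_1^\top Z$, so that $\hat{\mathcal A}$ sets the first row to zero. Then $w(\mathcal E)\le1$. Take $X=P$, $\hat y=\hat{\mathcal A}(X)$ and $\eta=0$. Setting a row to zero does not increase the nuclear norm, so $\hat{\mathcal A}(X)$ solves (1.2). It differs from $X$ for almost every frame.

(b) Let $Q=[e_1,\dots,e_j]$, $D=QQ^\top/\sqrt j$ and $\mathcal E(Z)=-\langle D,Z\rangle D$. Then $\epsilon_1=j^{-1/2}$, $w(\mathcal E)\le(nj)^{-1/2}$ and $\hat{\mathcal A}(D)=0$.

Let $U_j,V_j$ be the first $j$ columns of $U,V$. Suppose that both are within $\sqrt j/10$ of $Q$ in Frobenius norm. Then $\|QQ^\top-U_jV_j^\top\|_*\le j/5$. Since $f(-U_jV_j^\top)=-j$, we get $f(-D)<0$. So $X=P$ does not solve (1.2) for $\hat y=\hat{\mathcal A}(X)$ and $\eta=0$.

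By the volume bound, the orthonormal $j$-tuples have a $(\sqrt j/10)$-net of size at most $21^{nj}$. By invariance, the event above has probability at least $21^{-2nj}\ge e^{-7nj}$.

(c) With the same $D$, put $\theta=\sqrt{j/r}<1/2$ and $\mathcal E(Z)=-(1-\theta)\langle D,Z\rangle D$. Let $\hat y=\hat{\mathcal A}(X)+\eta D$, and let $P$ come from a leading frame of $X$. Write any matrix as $H=(a\eta/\theta)D+N$ with $\langle N,D\rangle=0$. Then $X+H$ is feasible exactly when
$$\eta^2(1-a)^2+\|N\|_F^2\le\eta^2 .\tag{3.16}$$

Since $|\langle P,D\rangle|\le\|D\|_*=\sqrt j$, the choice $H=\frac\eta{4\theta}D-\frac\eta{2\sqrt r}P$ has $|a-\frac14|\le\frac1{10}$ and $\|N\|_F\le\eta/2$. It is feasible, and it lowers the nuclear norm by at least $\eta\sqrt r/4$.

Hence $H=X^*-X$ satisfies $\langle P,H\rangle\le-\eta\sqrt r/4$. For this $H$, (3.16) gives $a\ge0$ and $\|N\|_F\le\eta\sqrt{2a}$, so
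$$|\langle P,H\rangle|\le\eta\sqrt r\,(a+\sqrt{2a}).$$
Therefore $a\ge1/50$, and $\|H\|_F\ge\eta/(50\theta)\ge\epsilon_1\sqrt r\,\eta/50$. □

## 4 Conclusion

Stable recovery in the completely perturbed model does not require the perturbed operator to be a restricted isometry. On top of any perturbation allowed by [1], nuclear norm minimization tolerates an arbitrary perturbation of small Gaussian width, apart from a small set of singular vectors. For a fixed margin $\Delta$, the admissible size grows by a factor of order $\sqrt r$ on rank one matrices, and of order $\sqrt{nr/\log n}$ in the spectral norms of the measurement matrices. Theorem 2.6 shows that neither the exceptional set nor the factor $1+\epsilon_1\sqrt r$ can be removed for (1.2). The constants have not been optimized, and we do not claim that the power $\Delta^3$ in (2.2) or the logarithm in (2.7) is necessary.
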